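# How many bootstrap samples does "bumping" need? A Gaussian bound for arbitrary fitting procedures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bumping searches for a good model by refitting on resamples of one training set. We bound its chance of success for independent, identically distributed data from any distribution, and for any fitting procedure. Suppose that, with probability $p$, a resample of a fresh data set gives a successful fit that stays successful when any $k$ of its distinct observations are replaced. We show that the least favourable case is then essentially that of a Gaussian mean, with errors exponentially small in $k$ and in the sample size $n$. When $p$ is small and $k$ and $n$ exceed a constant multiple of $\log(1/p)$, it follows that $p^{-a}$ ordinary bootstrap samples suffice for any $a>e$, and $p^{-a}$ half-samples suffice for any $a>2$. Both exponents and the order of $k$ are best possible. We also show that if the median of a statistic is insensitive to any bounded number of replacements, then the range of $B$ half-sample values covers it with asymptotic probability at least $1-2/(B+1)$. No smoothness, limit law or bootstrap consistency is assumed.

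*Key words and phrases:* bumping, half-sampling, noise stability, percentile interval, stochastic search

## 1 Introduction

The bootstrap of Efron (1979) treats resamples of a training set as stand-ins for new training sets. The usual justification is that the bootstrap distribution of a statistic approaches its sampling distribution. For many adaptive procedures this is false, or is not known.

Tibshirani & Knight (1997) put resampling to work as a search method. Their *bumping* procedure fits a model to each of $B$ resamples and keeps the fit that scores best on the training data. They used it to escape local minima, to satisfy constraints and to form confidence sets. Their theorem on the choice of $B$ concerns a finite dimensional parameter, and assumes that the bootstrap distribution is close to a density bounded below on compact sets. It gives no count, and it leaves a basic question open. If a good fit has probability $p$ when the data are drawn afresh, will resamples of one fixed data set find it, and how many are needed?

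Without some condition they may never find it. Suppose that success requires a single observation of a rare kind. If a half-sample contains one with probability $p$, the whole sample contains one with probability about $2p$, and no amount of resampling can do better.

We show here that dependence on a few observations is the only obstacle, and that "a few" means of order $\log(1/p)$, whatever the sample size. Once success can withstand that many replacements, the sample mean is essentially the worst case. For comparison, concentration of measure needs of order $\sqrt{n\log(1/p)}$ replacements to carry a typical sample into an event of probability $p$ (Talagrand (1995)). That many are enough to move a mean by several standard errors.

Section 2 sets up the problem, and section 3 states and proves the main inequality. Section 4 finds the number of bootstrap samples needed for model search. Section 5 treats confidence intervals. Related inequalities and some limitations are discussed in section 6.

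## 2 Resampling plans and resistant success

The training sample $\mathbf z=(z_1,\dots,z_n)$ consists of independent draws from a distribution $F$ on a standard Borel space $\mathcal Z$.

A *resampling plan* is a random list of indices from $\{1,\dots,n\}$, independent of $\mathbf z$, whose distribution is unchanged when the labels $1,\dots,n$ are permuted. Let $M$ be the number of distinct indices in the list. We record the resample as
$$\mathbf z^*=(\omega;\,y_1,\dots,y_M),$$
where $y_1,\dots,y_M$ are the observations used, in order of first appearance, and $\omega$ is the pattern of repetitions. An independent random seed for the fitting procedure may be included in $\omega$. Given $\omega$, the distinct indices form a uniformly distributed ordered $M$-tuple.

A sequence of plans has *in-bag fraction* $\pi_0\in(0,1)$ if $\mathrm{Prob}(|M/n-\pi_0|>\delta)$ is exponentially small in $n$ for each $\delta>0$. Half-sampling, which draws $\lfloor n/2\rfloor$ observations without replacement, has $\pi_0=1/2$. The ordinary bootstrap has $\pi_0=1-e^{-1}$, by the bounded differences inequality (McDiarmid (1989)).

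Let $\hat\theta(\cdot)$ be any fitting procedure and $R(\mathbf z,\theta)$ a target criterion. Bumping draws $\mathbf z^{*1},\dots,\mathbf z^{*B}$ independently given $\mathbf z$, and returns the fit $\hat\theta^B$ that attains
$$\min_b R\{\mathbf z,\hat\theta(\mathbf z^{*b})\}. \tag{1}$$
Fix a set $A$ of resamples, which we call successes. For instance $A$ might consist of the resamples whose fit lies in a fixed set $\Theta_1$ of acceptable models. A single success then gives $R(\mathbf z,\hat\theta^B)\le\sup_{\theta\in\Theta_1}R(\mathbf z,\theta)$. The search is governed by the random variable
$$Q=\mathrm{Prob}(\mathbf z^*\in A\mid \mathbf z). \tag{2}$$

A *$k$-edit* of a resample replaces at most $k$ of $y_1,\dots,y_M$ by arbitrary points of $\mathcal Z$, and keeps $\omega$. We say that $A$ has *$k$-resistant probability at least $p$* if there is a set $A_0$ such that

1. every $k$-edit of a member of $A_0$ lies in $A$;
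2. $\mathrm{Prob}(\mathbf z^*\in A_0)\ge p$, with both the data and the indices random.

For half-sampling, the second condition concerns an ordinary sample of size $\lfloor n/2\rfloor$ from $F$.

The definition can be read in two ways. We may start with $A$, and let $A_0$ be the successes that survive all $k$-edits. Or we may start with an arbitrary $A_0$, and let $A$ be the set of its $k$-edits. Either operation turns a Borel set into a universally measurable one. Shrinking $A_0$ or enlarging $A$ by a null set, we can take both to be Borel.

## 3 A Gaussian bound for bumping

### 3.1 The bound

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and let $\xi_0,\xi_1,\dots$ be independent standard normal variables. For $0<\pi<1$ define
$$G_p=\Phi\left(\frac{\Phi^{-1}(p)+\sqrt\pi\,\xi_0}{\sqrt{1-\pi}}\right), \tag{3}$$
which has mean $p$ and increases with $p$. Put
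$$\Gamma_\pi(p,B)=\mathrm E(1-G_p)^B=\mathrm{Prob}\left\{\sqrt\pi\,\xi_0+\sqrt{1-\pi}\max_{1\le b\le B}\xi_b<\Phi^{-1}(1-p)\right\}. \tag{4}$$
An example shows where these quantities come from.

**Example 1.** *The mean.*

Let $F$ be uniform on $\mathcal Z=[-\sqrt3,\sqrt3]$, and let the plans have in-bag fraction $\pi_0$. Take $T=(\pi_0n)^{-1/2}\sum_{j\le M}y_j$ and $A=\{T\ge\Phi^{-1}(1-p)\}$. A $k$-edit changes $T$ by $O(k/\sqrt n)$, so for fixed $k$ the resistant probability tends to $p$.

Two resamples share $\pi_0^2n+o_p(n)$ observations. By the central limit theorem, applied conditionally on the indices, the $B$ values of $T$ converge to standard normal variables with common correlation $\pi_0$. Hence the chance of no success tends to $\Gamma_{\pi_0}(p,B)$. ◇

The theorem says that no other problem is appreciably harder.

**Theorem 1.** *For each $\pi\in(0,1)$ there is a constant $\lambda>0$, depending only on $\pi$, with the following property. Take any $F$, $n$, $k$ and resampling plan, and suppose that $A$ has $k$-resistant probability at least $p$. Let $S$ be Binomial$(n,\pi)$ and independent of $M$. Then for every convex nonincreasing function $\psi$ on $[0,1]$ with Lipschitz constant $\ell$,*
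$$\mathrm E\,\psi(Q)\le \mathrm E\,\psi(G_p)+\ell\,\{e^{-\lambda k}+\mathrm{Prob}(S<M)\}. \tag{5}$$
*In particular, with $\psi(q)=(1-q)^B$,*
$$\mathrm{Prob}(\text{no success in }B\text{ resamples})\le\Gamma_\pi(p,B)+B\,\{e^{-\lambda k}+\mathrm{Prob}(S<M)\}. \tag{6}$$

If the plans have in-bag fraction $\pi_0$, then $\mathrm{Prob}(S<M)$ is exponentially small in $n$ for every $\pi>\pi_0$. Example 1 therefore shows that the leading term in (6) is asymptotically sharp as $\pi\downarrow\pi_0$.

### 3.2 Proof of the bound

We build the resample one observation at a time and follow the Gaussian answer along the way. Its expected change vanishes to second order. We cancel the third order terms by occasionally editing an observation, and then show that few edits are needed.

Throughout, $\rho=\sqrt\pi$ and $r=\sqrt{1-\pi}$, and $C$ denotes constants that depend only on $\pi$. Define
$$H(c,p)=\mathrm E(c-G_p)_+ .$$
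By Jensen's inequality, $H(c,p)\ge(c-p)_+$.

**Step 1: reduction to a stream.** Extend the data to an infinite independent sequence $z_1,z_2,\dots$ from $F$. Let $w_1,w_2,\dots$ be independent Bernoulli$(\pi)$ variables, independent of the data and of $\omega$. Let $Y=(Y_1,\dots,Y_n)$ be the first $n$ of the $z_i$ for which $w_i=1$. Then $Y$ has distribution $F^n$.

Suppose that $f,g:\mathcal Z^n\to[0,1]$ are measurable, and that $f(y')\le g(y)$ whenever $y$ and $y'$ differ in at most $k$ coordinates. Put $p_0=\int f\,dF^n$ and $Q_\infty=\mathrm E\{g(Y)\mid z_1,z_2,\dots\}$. We will prove that
$$\mathrm E(c_0-Q_\infty)_+\le H(c_0,p_0)+e^{-\lambda k},\qquad 0\le c_0\le1. \tag{7}$$

To see that this suffices, let $f(y)$ and $g(y)$ be the probabilities over $\omega$ that $(\omega;y_1,\dots,y_M)$ lies in $A_0$ and in $A$. These functions satisfy the hypothesis, and $p_0\ge p$. Let $S=w_1+\dots+w_n$ and
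$$\tilde Q=\mathrm{Prob}\{(\omega;Y_1,\dots,Y_M)\in A,\ M\le S\mid z_1,z_2,\dots\}.$$
Then $\tilde Q$ depends only on $z_1,\dots,z_n$, and $Q_\infty\le\tilde Q+\mathrm{Prob}(S<M)$.

A uniform random permutation of $1,\dots,n$ turns the first $M$ selected indices into a uniform $M$-tuple. So the average of $\tilde Q$ over all permutations of $z_1,\dots,z_n$ is at most $Q$. Exchangeability and Jensen's inequality give
$$\mathrm E(c-Q)_+\le \mathrm E(c-\tilde Q)_+\le \mathrm E(c-Q_\infty)_++\mathrm{Prob}(S<M).$$
Since $H(c,p_0)\le H(c,p)$, inequality (7) now gives (5) for $\psi(q)=(c-q)_+$. A general $\psi$ is $\psi(1)$ plus a mixture of these functions of total mass at most $\ell$, so (5) follows.

Inequality (7) is trivial when $k=0$ or $p_0\in\{0,1\}$, and both sides are continuous in $c_0$. We therefore assume that $k\ge1$ and $0<c_0,p_0<1$.

**Step 2: two expansions.** For $(c,p)\in(0,1)^2$ write
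$$u=\Phi^{-1}(c),\quad v=\Phi^{-1}(p),\quad K=1+|u|+|v|,\quad x=\frac{u-rv}{\rho},\quad D=\frac{\phi(v)\phi(x)}{\rho}.$$
Thus $D$ is the standard bivariate normal density with correlation $r$, evaluated at $(u,v)$. Since $H(c,p)=\mathrm{Prob}(\xi_1\le u,\ r\xi_1-\rho\xi_0\ge v)$, differentiation gives $H_c=\Phi\{(ru-v)/\rho\}$, $H_p=-\Phi(x)$, and
$$H_{cc}=\frac{rD}{\phi(u)^2},\qquad H_{cp}=-\frac{D}{\phi(u)\phi(v)},\qquad H_{pp}=\frac{rD}{\phi(v)^2}. \tag{8}$$
To count edits we use a second function,
$$L(c,p)=\exp\{-(u^2+v^2)/8\}.$$

Consider a move to $c'=c+\phi(u)s$ and $p'=p+\phi(v)t$, where $|s|,|t|\le1/(8K)$. Within distance $1/(4K)$ of $u$, the density $\phi$ stays within a factor of 2 of $\phi(u)$, and likewise for $v$. So the segment from $(c,p)$ to $(c',p')$ lies in $(0,1)^2$, and along it $u$ and $v$ change by at most $1/(4K)$. It follows that $D$ changes by at most a factor $C$, and $L$ by at most a factor of 2.

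By (8), a third derivative $\partial_c^i\partial_p^jH$ equals $D\phi(u)^{-i}\phi(v)^{-j}$ times a linear function of $(u,v)$. A third derivative of $L$ equals $L\phi(u)^{-i}\phi(v)^{-j}$ times a polynomial of degree at most three. Taylor's theorem gives
$$H(c',p')-H(c,p)\le H_c\,\phi(u)s-\phi(v)\Phi(x)\,t+\frac D2\,(rs^2-2st+rt^2)+CKD\,(|s|^3+|t|^3) \tag{9}$$
and
$$\frac{L(c',p')}{L(c,p)}\le1-\frac{us+vt}{4}-\frac{(1+u^2)s^2+(1+v^2)t^2}{16}+CK^3(|s|^3+|t|^3). \tag{10}$$
For (10), the exact second order term is $(us+vt)^2/32-\{(1+u^2)s^2+(1+v^2)t^2\}/8$, and we have used $(us+vt)^2\le2u^2s^2+2v^2t^2$. Finally, the Mills ratio bound $\phi(x)\le(1+|x|)\Phi(x)$ gives
$$\phi(v)\Phi(x)\ge D/(CK). \tag{11}$$

**Step 3: one observation.** The following lemma uses a rare edit to obtain a bounded increment, together with a surplus proportional to its third absolute moment. It is proved in the Appendix.

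**Lemma.** *Let $\int h\,dF=0$ and $\delta>0$. There are random variables $Z,Z',X$, with $Z\sim F$, such that $\mathrm EX=0$, $|X|\le3\delta$, and*
$$h(Z')\ge X+\frac{\mathrm E|X|^3}{400\,\delta^2},\qquad \mathrm{Prob}(Z'\ne Z)\le\frac{64\,\mathrm EX^2}{\delta^2}. \tag{12}$$

We read the stream in order and record an edited version $Y'$ of $Y$. Suppose that $j<n$ points have been recorded. Let $f_j$ be the integral of $f(Y_1',\dots,Y_j',\cdot)$ over its remaining arguments, and let $f_{j+1}(z)$ be the corresponding integral when the next point is $z$. We maintain a state $(c,p)\in(0,1)^2$, initially $(c_0,p_0)$, with
$$p\le f_j .$$

Let $\epsilon>0$ be a small constant, to be chosen depending only on $\pi$. The constants $C$ do not depend on it. Apply the lemma with
$$\delta=\frac{\epsilon}{K},\qquad h(z)=\frac{p}{\phi(v)}\left\{\frac{f_{j+1}(z)}{f_j}-1\right\}.$$
Take $Z$ to be the next observation $z_i$, and generate $(Z',X)$ from it using fresh randomness, independent of $w=w_i$. The construction in the Appendix is explicit and is measurable in the past. In the rest of this step, expectations are conditional on the past. Put
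$$\sigma^2=\mathrm EX^2,\qquad \tau=\mathrm E|X|^3,\qquad d=\epsilon^{-1/2}K^2\tau,$$
and move the state as in Step 2, with
$$s=(w-\pi)X/r,\qquad t=w(X+d). \tag{13}$$
If $w=1$, record $Z'$ as $Y'_{j+1}$. Let $J$ be the indicator of an edit, that is, of $w=1$ and $Z'\ne Z$.

Since $\sigma\le3\delta$ and $\tau\le3\delta\sigma^2$, for small $\epsilon$ we have
$$d\le\frac{\tau}{400\delta^2},\qquad d\le3\epsilon^{1/2}K\sigma^2\le9\epsilon^{3/2}\sigma\le\tau^{1/3},\qquad d^2\le27\epsilon^2K\tau\le K\tau .$$
Hence $|s|,|t|\le1/(8K)$ and $\mathrm E(|s|^3+|t|^3)\le C\tau$. The relation $p\le f_j$ is preserved. If $w=0$ neither side changes, and if $w=1$ then (12) gives
$$p'\le p+\phi(v)h(Z')=p\,f_{j+1}(Z')/f_j\le f_{j+1}(Z').$$

From (13),
$$\mathrm Es=0,\quad \mathrm Et=\pi d,\quad \mathrm Es^2=\pi\sigma^2,\quad \mathrm Est=r\pi\sigma^2,\quad \mathrm Et^2=\pi(\sigma^2+d^2).$$
The terms in $\sigma^2$ therefore cancel in (9), leaving $\mathrm E(rs^2-2st+rt^2)=r\pi d^2\le K\tau$. With (11), this gives
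$$\mathrm EH(c',p')-H(c,p)\le KD\tau\left(C-\epsilon^{-1/2}/C\right).$$
Similarly, (10) and $K^2\le3(1+u^2+v^2)$ give
$$\frac{\mathrm EL(c',p')}{L(c,p)}\le1+K^2\sigma^2\left(3\epsilon^{1/2}-\frac{\pi}{48}+C\epsilon\right).$$
Fix $\epsilon$ so small that the first right side is at most zero and the second is at most $1-\pi K^2\sigma^2/100$.

By (12), $\mathrm EJ\le64K^2\sigma^2/\epsilon^2$. Also $L(c',p')\le2L(c,p)$. Choosing $\lambda>0$ so that $128(e^\lambda-1)/\epsilon^2\le\pi/100$, we obtain
$$\mathrm EH(c',p')\le H(c,p),\qquad \mathrm E\{e^{\lambda J}L(c',p')\}\le L(c,p). \tag{14}$$

**Step 4: stopping.** Repeat Step 3 until either $n$ points have been recorded or $k$ edits have been made. This happens at an almost surely finite time. Let $(\bar c,\bar p)$ be the state at that time and $N$ the number of edits. Record any remaining coordinates of $Y$ unchanged. Then $Y'$ differs from $Y$ in at most $k$ places, so $f(Y')\le g(Y)$. Optional stopping for the nonnegative supermartingales given by (14) yields
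$$\mathrm EH(\bar c,\bar p)\le H(c_0,p_0),\qquad \mathrm E\{L(\bar c,\bar p)\,I(N=k)\}\le e^{-\lambda k}. \tag{15}$$

If $N<k$, all $n$ points were recorded by the stopping time, and $f(Y')\ge\bar p$. In that case $\{\bar c-f(Y')\}_+\le H(\bar c,\bar p)$.

If $N=k$, the conditional mean of $f(Y')$ at the stopping time is at least $\bar p$. Since $(c-f)_+\le c(1-f)$, the conditional mean of $\{\bar c-f(Y')\}_+$ is at most $\bar c(1-\bar p)$. For any $(c,p)$,
$$c(1-p)-(c-p)_+\le\min(c,1-c,p,1-p)\le e^{-\max(u^2,v^2)/2}\le L(c,p),$$
so $\bar c(1-\bar p)\le H(\bar c,\bar p)+L(\bar c,\bar p)$. Combining the two cases with (15),
$$\mathrm E\{\bar c-f(Y')\}_+\le H(c_0,p_0)+e^{-\lambda k}.$$

Finally, each increment of $c$ is $w_i-\pi$ times a quantity independent of $w_i$. Thus $c$ is a bounded martingale even when we condition on the whole data stream, and $\mathrm E(\bar c\mid z_1,z_2,\dots)=c_0$. Therefore
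$$(c_0-Q_\infty)_+\le \mathrm E\left[\{\bar c-f(Y')\}_+\mid z_1,z_2,\dots\right].$$
Taking expectations proves (7). ◇

## 4 Bumping for model search

### 4.1 Number of bootstrap samples

With a new data set for each trial, about $1/p$ trials would be enough. Reusing one data set costs a fixed power.

**Theorem 2.** *Let the plans have in-bag fraction $\pi_0$, and let $a>1/(1-\pi_0)$. There is a constant $C$, depending only on $a$ and the plans, with the following property. If $A$ has $k$-resistant probability at least $p\in(0,1)$, if $\min(k,n)\ge C\log(1/p)$, and if $B\ge p^{-a}$, then*
$$\mathrm{Prob}(\text{no success in }B\text{ resamples})\le Cp^{1/C}. \tag{16}$$
*Thus any $a>2$ serves for half-sampling, and any $a>e$ for the ordinary bootstrap.*

**Proof:** It is enough to take $B=\lceil p^{-a}\rceil$. Choose $\pi>\pi_0$, $\gamma>0$ and $a'$ with $(1+\gamma)^2/(1-\pi)<a'<a$. Let $x=\sqrt{2\log(1/p)}$, so that $\Phi^{-1}(p)\ge-x$.

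Except with probability at most $p^{\gamma^2}$ we have $\xi_0\ge-\gamma x$. On that event,
$$G_p\ge\Phi\{-(1+\gamma)x/\sqrt{1-\pi}\}\ge c_1p^{a'}$$
for a constant $c_1>0$. Hence
$$\Gamma_\pi(p,B)\le p^{\gamma^2}+\exp(-c_1p^{a'-a})\le p^{\gamma^2}+p^{a-a'}/c_1 .$$
The error term in (6) is at most $2p^{-a}(e^{-\lambda k}+C_2e^{-c_2n})$, for positive constants $C_2$ and $c_2$. This is $O(p)$ once $\min(k,n)\ge(a+1)\log(1/p)/\min(\lambda,c_2)$. ◇

The exponent cannot be lowered. In Example 1, let $n\to\infty$ with $p$, $k$ and $B=\lceil p^{-a}\rceil$ fixed. The chance of no success tends to $\Gamma_{\pi_0}(p,B)$. As $p\to0$, we have $\max_b\xi_b\sim\sqrt{2a\log(1/p)}$ in probability, while $\Phi^{-1}(1-p)\sim\sqrt{2\log(1/p)}$. So by (4) this chance tends to one whenever $0<a<1/(1-\pi_0)$.

Nor can the order of $k$ be lowered.

**Example 2.** *Rare observations.*

Let $E\subset\mathcal Z$ have $F(E)=k/n$. Let $A_0$ and $A$ be the events that more than $3k$, and more than $2k$, of $y_1,\dots,y_M$ lie in $E$. As $n\to\infty$, $\mathrm{Prob}(A_0)$ tends to $p=\mathrm{Prob}\{\mathrm{Poisson}(\pi_0k)>3k\}$, and $\log(1/p)$ is of exact order $k$.

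For large $k$, however, the whole training sample has at most $2k$ points in $E$ with probability close to one, and then $Q=0$. Thus Theorem 2 fails when $k$ is a sufficiently small multiple of $\log(1/p)$. The term $e^{-\lambda k}$ in Theorem 1 cannot be replaced by one that decays faster than exponentially, since the proof of Theorem 2 would then apply to this example. ◇

### 4.2 Some applications

The first two examples use half-samples of size $m$.

**Example 3.** *Greedy algorithms.*

Suppose that an algorithm sees the data only through the signs of sums $\sum_j b(y_j)$, where $|b|\le1$ and each function $b$ may depend on the earlier signs. Growing a tree from fixed candidate splits, by comparing misclassification counts, is of this type. If every sum inspected exceeds $2k$ in absolute value, no $k$-edit changes the output.

Let $p$ be the probability that this happens and that the output is a good model. Then Theorem 2 applies with any $a>2$. The numbers of predictors and of steps enter only through $p$. ◇

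**Example 4.** *Stable scores and constraints.*

Let $T$ be a score for the fit that changes by at most $\Delta$ when one observation is replaced, and suppose that $\mathrm{Prob}(T\ge t)\ge p$. Then $\{T\ge t-k\Delta\}$ has $k$-resistant probability at least $p$. If $a>2$ and $n\ge C\log(1/p)$, the best of $\lceil p^{-a}\rceil$ half-sample scores is therefore at least
$$t-\Delta\lceil C\log(1/p)\rceil$$
with probability at least $1-Cp^{1/C}$.

For a monotonicity constraint, take $T$ to be the smallest slope of the fitted curve. If a fresh sample gives $T\ge\Delta\lceil C\log(1/p)\rceil$ with probability at least $p$, this many half-samples produce a monotone curve with the stated probability. ◇

**Example 5.** *Covering the parameter space.*

Let $U=a_n\{\hat\theta(\mathbf z^*)-\theta_0\}$ be a standardized estimate of a finite dimensional parameter, under plans with in-bag fraction $\pi_0$. Suppose that the unconditional law of $U$ has a limit with full support. Suppose also that, for each $k$, the largest change in $U$ under a $k$-edit tends to zero in probability.

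For each open ball there is then a $p>0$ such that, for every $k$, the event that $U$ falls in the ball eventually has $k$-resistant probability at least $p$. Let $n\to\infty$ and then $k\to\infty$ in (6), with $\pi>\pi_0$. The limiting chance that all $B$ values miss the ball is at most $\Gamma_\pi(p,B)$, which tends to zero as $B$ grows.

So a fixed number of resamples comes within any given distance of every point of a compact set, with high probability. This is the property for which Tibshirani & Knight (1997) used their density condition. Here it holds whether or not the bootstrap is consistent. ◇

## 5 Confidence intervals

Finding fits on both sides of a target is also a search problem. It has $p=1/2$, and when $\pi=1/2$ the variable $G_{1/2}=\Phi(\xi_0)$ is uniform. This leads to a general result on percentile intervals.

Let $T$ be any real statistic of the resample. Both $T$ and $F$ may change with $n$. Write $T_k^-$ and $T_k^+$ for its infimum and supremum over $k$-edits. Call $\theta_n$ a *resistant median* of $T$ if, for every fixed $k$,
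$$\liminf_n\mathrm{Prob}(T_k^-\ge\theta_n)\ge\tfrac12,\qquad\liminf_n\mathrm{Prob}(T_k^+\le\theta_n)\ge\tfrac12. \tag{17}$$
Let $T^{(1)}\le\dots\le T^{(B)}$ be the ordered values from $B$ resamples.

**Theorem 3.** *Suppose that the plans have in-bag fraction at most $1/2$ and that (17) holds. For fixed $B$ and $0\le j<B/2$,*
$$\limsup_n\mathrm{Prob}\{\theta_n>T^{(B-j)}\}\le\frac{2j+1}{B+1},\qquad \limsup_n\mathrm{Prob}\{\theta_n<T^{(j+1)}\}\le\frac{2j+1}{B+1}. \tag{18}$$
*In particular $[T^{(1)},T^{(B)}]$ covers $\theta_n$ with asymptotic probability at least $1-2/(B+1)$.*

**Proof:** Take $A=\{T\ge\theta_n\}$ and let $V$ be the number of successes. The first event in (18) is $\{V\le j\}$. The function
$$\psi(q)=\mathrm E\{2j+1-\mathrm{Binomial}(B,q)\}_+$$
is the Bernstein polynomial of a convex nonincreasing sequence, so it is convex and nonincreasing.

Apply (5) with $p<1/2<\pi$. Let $n\to\infty$, then $k\to\infty$, and then let $p$ and $\pi$ tend to $1/2$. A binomial variable with uniform success probability is uniform on $0,\dots,B$, and so
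$$\limsup_n\mathrm E(2j+1-V)_+\le\int_0^1\psi(q)\,dq=\frac{(2j+1)(j+1)}{B+1}.$$
On $\{V\le j\}$ the variable $(2j+1-V)_+$ is at least $j+1$. This gives the first bound. The second follows on replacing $T$ by $-T$. ◇

For example, the range of 39 half-sample values has asymptotic coverage at least 95%. By Example 1 the bound for $j=0$ is attained. The same example shows that the bound fails for $B\ge2$ at any in-bag fraction above $1/2$, because $\Gamma_\pi(1/2,B)$ is strictly increasing in $\pi$.

Condition (17) can be dropped if the interval is widened. Let $\theta_n$ be any median of $T$, and let $k_n\to\infty$ however slowly. The same proof, with $A_0=\{T\ge\theta_n\}$, gives (18) when the upper limit is computed from the values of $T^+_{k_n}$ and the lower limit from those of $T^-_{k_n}$. If one replacement changes $T$ by at most $\Delta$, each end moves by at most $k_n\Delta$.

**Example 6.** *Cube root estimators.*

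Let $T$ minimize a sum of losses with values in $[0,1]$ over a half-sample of size $m$. The minimizer for a $k$-edit comes within $2k$ of the unedited minimum. Suppose that all estimators that come within $O(1)$ of the minimum have the same continuous limit law, after centring at $\theta_0$ and scaling, and that this law has median zero.

Select a $k$-edit that brings the estimate below $\theta_0$ whenever one exists. The result is such an estimator, so $\mathrm{Prob}(T_k^-<\theta_0)\to1/2$. The same argument applies to $T_k^+$, and (17) holds with $\theta_n=\theta_0$.

The limit theorem of Kim & Pollard (1990) allows an optimization error of $o_p(m^{1/3})$ on this scale. Under its conditions Theorem 3 therefore applies whenever the loss is bounded and the limit is continuous and symmetric, as it is for Chernoff's estimator of the mode. The bootstrap estimates the law of that estimator inconsistently (Léger & MacGibbon (2006)). ◇

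## 6 Some further issues

### 6.1 Relationship to Gaussian noise stability

When the data are Gaussian and resampling adds Gaussian noise, the analogue of (5) holds with no edits and no error term. This is the theorem of Borell (1985). Mossel, O'Donnell & Oleszkiewicz (2010) and Mossel (2010) carried it over to finite product spaces. They assume that each coordinate has small influence, and their errors depend on the smallest atom. Keevash, Lifshitz, Long & Minzer (2021) allow small atoms under a stronger influence condition.

Theorem 1 places no condition on $F$ or on $A_0$. Its error is exponentially small in the number of edits, which is what lets it reach rare events. Reverse hypercontractivity also gives polynomial bounds for rare events on general product spaces (Mossel, Oleszkiewicz & Sen (2013)). There the noise consists of new draws from $F$, which resampling cannot supply.

Several ideas in our proof are borrowed. Mossel & Neeman (2015) based a proof of Borell's theorem on second derivative identities equivalent to (8), and Eldan (2015) gave a proof by martingales. De, Mossel & Neeman (2016) argued one coordinate at a time, with an accumulated cubic error. Etesami, Mahloujifar & Mahmoody (2020) steered a conditional probability by sequential edits, using of order $\sqrt{n\log(1/p)}$ of them. The new step here is to spend edits only on cancelling the cubic error, and to bound their number through $L$. For sums, the gain from a square root to a logarithm recalls the approximation of Komlós, Major & Tusnády (1975).

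### 6.2 Relationship to other subsample intervals

Hartigan (1969, 1975) obtained the coverage $1-2/(B+1)$ for means of symmetric variables, and asymptotically for statistics that behave like means. The subsampling theory of Politis & Romano (1994) allows non-normal limits, but needs a limit law, its rate and a vanishing sampling fraction. Groeneboom & Jongbloed (2023) study the limiting coverage of percentile intervals in monotone regression.

The closest general result to Theorem 3 is that of Kuchibhotla, Balakrishnan & Wasserman (2024). They take the range of a median unbiased estimator over about $\log_2(2/\alpha)$ disjoint batches, and need no resistance. Theorem 3 shows that under (17) the batches may overlap, with each using half of the data.

### 6.3 Limitations

Our proof gives a very small value of $\lambda$. The results therefore identify exponents and limiting probabilities, but do not supply a practical value of $k$. They also do not bound $p$, which depends on the fitting procedure and may be tiny. Success must be a property of the resample and not of the rest of the training data, so the results do not describe the search for a subsample that avoids a given set of outliers.

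The exponent $e$ is a worst case, attained in Example 1 by a statistic that ignores multiplicities. Other statistics may need fewer resamples. We do not know the best constant in (18) when $j>0$.

## Appendix: proof of the lemma

By scaling, assume that $\delta=1$. Write $Fh=\int h\,dF$. We first construct $Z$, $Z'$ and a variable $W$ such that
$$|W|\le1,\qquad W\le h(Z'),\qquad \mathrm E|W|^3\le12\,\mathrm EW,\qquad \mathrm{Prob}(Z'\ne Z)\le16\,\mathrm EW^2. \tag{19}$$

Let $\bar h=\max\{-1,\min(h,1)\}$, with positive and negative parts $\bar h_+$ and $\bar h_-$. Let $\beta=F(h-1)_+$. Since $Fh=0$, we have $F\bar h\ge-\beta$. Define a measure $\nu$ by $d\nu=2h_+\bar h_+\,dF$, and let $\kappa$ be its total mass. Then
$$\int\bar h^{\,i}\,d\nu=2\,(F\bar h_+^{\,i+2}+\beta),\qquad i=0,1,2,3.$$

Suppose first that $\kappa>1/2$. Then $Fh_+>1/4$, so $\{h>1/4\}$ has positive probability. Draw $Z'$ from $F$ conditioned on this set, and put $W=1/4$. All four conditions in (19) hold.

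Now suppose that $\kappa\le1/2$. Draw $Z$ from $F$ and proceed in two stages.

1. With probability $\bar h_-(Z)^2$, draw $Z'$ from $F$ conditioned on $\{h\ge0\}$, and put $W=\bar h(Z)/2$. Otherwise put $Z'=Z$ and $W=\bar h(Z)$.
2. Independently, with probability $\kappa$, discard the result of the first stage. Draw $Z'$ from $\nu/\kappa$ and put $W=\bar h(Z')$.

The first stage always replaces a point with $h\le-1$. Hence $|W|\le1$ and $W\le h(Z')$. After the first stage the mean of $W$ is $F\bar h+\frac12F\bar h_-^3$. Therefore
$$\mathrm EW\ge-\beta+\tfrac14F\bar h_-^3+2(F\bar h_+^3+\beta)\ge\tfrac14(F|\bar h|^3+\beta),$$
whereas
$$\mathrm E|W|^3\le F|\bar h|^3+2(F\bar h_+^5+\beta)\le3(F|\bar h|^3+\beta).$$
Similarly,
$$\mathrm EW^2\ge\tfrac18F\bar h^2+2\beta,\qquad \mathrm{Prob}(Z'\ne Z)\le F\bar h_-^2+\kappa\le2(F\bar h^2+\beta).$$
These inequalities prove (19).

In either case let $\mu=\mathrm EW\in[0,1]$, let $\zeta$ be an independent fair sign, and put
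$$X=W-\mu+\tfrac12\mu\zeta .$$
Then $\mathrm EX=0$, $|X|\le3$ and $X+\mu/2\le W\le h(Z')$. Also $\mathrm EX^2=\mathrm{Var}\,W+\mu^2/4\ge\mathrm EW^2/4$, which gives the second inequality in (12). By Minkowski's inequality,
$$\mathrm E|X|^3\le(5/2)^3\,\mathrm E|W|^3\le200\mu .$$
Thus $\mu/2\ge\mathrm E|X|^3/400$, which gives the first. ◇
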